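# Finding separator cuts in planar graphs with no loss in cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two polynomial time algorithms that find balanced cuts in planar graphs at no more than the optimal cost. For every $b\le\frac12$ and fixed $\epsilon>0$, the first finds a $(b-\epsilon)$-balanced cut that costs at most as much as the best $b$-balanced cut. Its costs and weights may be given in binary. For $b\le\frac13$, the second finds an exactly optimal $b$-balanced cut among those with both sides connected, provided that either the weights or the costs are given in unary. It also finds a shortest simple cycle separator of an unweighted plane graph. The bound $\frac13$ is sharp: for every rational $b\in(\frac13,\frac12]$, it is NP-complete to decide whether an unweighted planar graph has a $b$-balanced cut with both sides connected.

## 1 Introduction

Let a graph have costs on its edges and weights on its vertices. A cut is *$b$-balanced* if each side holds at least a fraction $b$ of the weight. The case $b=\frac13$ gives the *separators* on which divide-and-conquer algorithms rely [10], and $b=\frac12$ gives *bisections*. We ask when such cuts can be found in planar graphs with no approximation factor in the cost.

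Garg, Saran and Vazirani [7], building on Rao [14, 15] and on Park and Phillips [12], obtained a factor of 2 for $b\le\frac13$ and unary weights. For binary weights their algorithm also gives up a little balance. Fox, Klein and Mozes [4] handled all $b\le\frac12$, giving up $\epsilon$ in the balance and a factor $1+\epsilon$ in the cost. Probabilistic embeddings into trees [13] or graphs of small treewidth [9] offer a different trade: they leave the weights alone but distort the costs.

Our first result is that, once $\epsilon$ is given up in the balance, nothing need be given up in the cost. For every $b\le \frac12$ we find a $(b-\epsilon)$-balanced cut no costlier than the best $b$-balanced cut, in time $n^{O(1/\epsilon^2)}$ times a polynomial in the input length (Theorem 5.1). Weights may be binary, and in that setting the exact problem is NP-hard [12].

Our second result gives up nothing in either quantity. It concerns *simple cycle cuts*, that is, cuts with both sides connected. Contiguous districting requires such cuts [2], and in the dual graph they are the cycle separators of Miller [11]. Rao's algorithm optimizes over *connected circuits*, which may be pinched, so that a side can fall apart. Bezáková and Langley [1] keep a side connected, but its terminals are prescribed in advance. For $b\le\frac13$ we compute a minimum cost $b$-balanced simple cycle cut in polynomial time if the weights or the costs are unary. If both are binary we obtain a fully polynomial approximation scheme that keeps the balance (Theorems 6.4 and 7.1).

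For this problem the restriction to $b\le\frac13$ cannot be lifted unless P = NP. Wallisch et al. [16] recently proved a conjecture of Dyer and Frieze [3], that splitting a planar graph into two connected halves is NP-hard. We show that hardness begins immediately above $\frac13$ (Theorem 8.1). We do not settle the question in [7] of an exact pseudo-polynomial algorithm for cuts whose sides may be disconnected.

Several ideas are borrowed. From [7] we take the schema of accumulating cuts of least *net-sparsity* while trying to complete the current cut in every iteration. Our addition is a lemma showing that the heavy part of a suitable solution meets every dual shortest path in few intervals. Guessing these intervals reduces both steps of the schema to minimum cut computations. For simple cycles we prove an analogue of Rao's theorem on shortest path trees and use the transfer function of [12]. Repeated vertices are excluded by an elimination order similar to the one Kolman and Pangrác [8] use for nested forbidden pairs.

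Section 3 describes the first algorithm, Section 4 proves its guarantee, and Section 5 implements it. Sections 6 and 7 treat simple cycle cuts, and Section 8 proves the hardness result.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple plane graph on $n$ vertices, with nonnegative integer functions $cost$ on $E$ and $wt$ on $V$. Let $W=wt(V)>0$, and assume throughout that $b>0$. We write $\nabla(S)$ for the set of edges leaving $S\subseteq V$, and $cost(S)$ for their total cost. The total cost of the edges between disjoint sets $A$ and $B$ is $cost(A,B)$. The *components of $S$* are those of the subgraph it induces. The cut function is submodular:
$$cost(A\cup B)+cost(A\cap B)\le cost(A)+cost(B).$$

We identify the edges of $G$ with those of its dual $G^D$, and use three standard facts.

- **(D1)** Every cut has even degree at every vertex of $G^D$. The simple cycle cuts are the simple cycles of $G^D$.
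- **(D2)** The edges outside a spanning tree of $G^D$ form a spanning tree of $G$. The fundamental cut of such an edge in the latter tree is its fundamental cycle in the former.
- **(D3)** If a nonempty edge set $D$ touches $\nu(D)$ vertices of $G^D$, then $G-D$ has at least $|D|-\nu(D)+2$ components. This follows from Euler's formula.

Costs are *generic* if they are positive and distinct edge sets have distinct costs. To make them generic, give the $i$th of the $m$ edges the cost $2^m cost(e_i)+2^{i-1}$. If one edge set costs at most as much as another after this change, the same was true before it.

**Lemma 2.1** *Let the costs be generic, let $P$ be a shortest path in $G^D$, and let $\emptyset\ne K\subsetneq V$. Then $cost(\nabla(K)\cap P)<cost(\nabla(K)\setminus P)$.*

**Proof:** By (D1), the symmetric difference of $P$ and $\nabla(K)$ contains a path between the ends of $P$. It therefore costs at least as much as $P$. Since it differs from $P$, it costs strictly more. ■

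We also use parametric minimum cuts [5] in the following form.

**Lemma 2.2** *Let the weights be positive. Let $g$ be a cut function with nonnegative costs, plus a constant, plus a sum of terms that each depend on one vertex. Given $A\subseteq Z$, one can find in polynomial time a chain $A=Y_0\subset\dots\subset Y_k=Z$ such that the polygonal line through the points $(wt(Y_i),g(Y_i))$ is the lower convex hull of $\{(wt(Y),g(Y)):A\subseteq Y\subseteq Z\}$.*

## 3 Overview of the algorithm

Fix $0<\epsilon\le1$. We will construct a family $\mathcal F$ of vertex sets with the following property.

> $(*)$ For every $S^*\subseteq V$, some $Y\in\mathcal F$ has $cost(Y)\le cost(S^*)$ and $|wt(Y)-wt(S^*)|\le\epsilon W$.

Three reductions apply in Sections 3–5.

First, we may assume that all degrees are at most 3. Replace each vertex of larger degree by a path that has one vertex for each incident edge, in cyclic order, and put the weight on one of these vertices. Make each path edge costlier than all original edges together. A set that is no costlier than an original cut cannot split such a path, so sets that do are discarded at the end. The graph still has $O(n)$ vertices, and we now write $n$ for their number.

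Second, we may assume that the weights are positive. Add $\epsilon W/(4n)$ to each weight and establish $(*)$ for $\epsilon/4$. Third, we make the costs generic.

Put $h=\lceil4/\epsilon\rceil$ and $\eta=W/h$. A set is *light* if its weight is at most $\eta$, and *heavy* otherwise. Any collection of disjoint heavy sets has fewer than $h$ members.

**Lemma 3.1** *In polynomial time one can find at most $9h$ edge sets, called fences, each a single edge or a shortest path of $G^D$, with the following property. If $\Gamma$ is their union, then each component of $G-\Gamma$ is light or is a single vertex.*

**Proof:** Take a shortest path tree of $G^D$, and root the complementary spanning tree of $G$. In the latter tree, choose a lowest vertex whose subtree is heavy. Mark the at most three tree edges at this vertex, remove its subtree, and repeat while a heavy subtree remains. There are fewer than $h$ rounds.

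Deleting the marked edges splits the spanning tree into light pieces and single vertices. An edge of $G$ between two pieces lies in the fundamental cut of a marked edge $e$. By (D2), this cut is covered by $e$ and two root paths of the shortest path tree. Take these three fences for each marked edge. ■

Call the components of $G-\Gamma$ *regions*. The *trace* $tr(X)$ of $X\subseteq V$ is the set of edges of $\Gamma$ with at least one end in $X$. A *run* of $X$ on a fence is a maximal sequence of consecutive edges of that fence lying in $tr(X)$. We call $X$ *tame* if it has at most $2h$ runs on every fence.

There may be exponentially many tame sets, but they have few traces. In Section 5 we use this to prove:

**Lemma 3.2** *Given $T\subseteq V$, one can compute a list $\mathcal L(T)$ of supersets of $T$, in time $n^{O(h^2)}$ times a polynomial in the input length, with the following property. For every tame $X$ there are $Y,Y'\in\mathcal L(T)$ and $\theta\in[0,1]$ such that $|wt(Y)-wt(Y')|\le\eta$ and*
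$$\theta\, wt(Y)+(1-\theta)\,wt(Y')=wt(T\cup X),$$
$$\theta\, cost(Y)+(1-\theta)\,cost(Y')\le cost(T\cup X).$$

Call $Y$ an *extension* of $T$ if $T\subsetneq Y\subseteq Z$ for some $Z\in\mathcal L(T)$ with $wt(Z\setminus T)\le2\eta$. Its *net-sparsity* is
$$\frac{cost(Y)-cost(T)}{wt(Y\setminus T)},$$
which may be negative.

**Algorithm** EXTEND-AND-COMPLETE;

1. $T_0\leftarrow\emptyset$, $i\leftarrow0$, $\mathcal F\leftarrow\emptyset$.
2. **repeat**
   - 2.1. Add the members of $\mathcal L(T_i)$ and their complements to $\mathcal F$.
   - 2.2. **if** $T_i$ has no extension **then** output $\mathcal F$ and halt.
   - 2.3. Let $T_{i+1}$ be an extension of $T_i$ of least net-sparsity, and call this value $\lambda_i$.
   - 2.4. $i\leftarrow i+1$.

**end.**

## 4 Tame sets suffice

Call $S$ *stable* if $cost(S\cup F)\ge cost(S)$ for every light $F$.

**Lemma 4.1** *For every $S^*$ there is a set $S$ with $cost(S)\le cost(S^*)$ and $|wt(S)-wt(S^*)|\le\eta$ such that $S$ or its complement is stable.*

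**Proof:** Let $S$ be a cheapest set whose weight is within $\eta$ of $wt(S^*)$. If $wt(S)\le wt(S^*)$, adding a light set keeps the weight in this range, so $S$ is stable. Otherwise removing a light set keeps the weight in the range, so the complement is stable. ■

**Lemma 4.2** *If $S$ is stable and $X$ is a union of $k\le h$ components of $S$, then $X$ is tame.*

**Proof:** Suppose that $X$ has $\rho\ge2$ runs on a fence $P$. Then $P$ is a shortest path, and both $X$ and $\overline X=V\setminus X$ are nonempty.

We first show that every component $K$ of $G[\overline X]-P$ is heavy. All edges from $K$ to $\overline X\setminus K$ lie on $P$, so Lemma 2.1 gives
$$cost(K,\overline X\setminus K)<cost(K,X).$$
Let $F=K\setminus S$. No edge joins $X$ to $S\setminus X$, so $cost(F,X)=cost(K,X)$. Hence
$$\begin{aligned}cost(S\cup F)-cost(S)&=cost(F,\overline S\setminus F)-cost(F,S)\\&\le cost(K,\overline X\setminus K)-cost(K,X)<0.\end{aligned}$$
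By stability $F$ is heavy, and so is $K$. Thus $G[\overline X]-P$ has fewer than $h$ components.

Now consider the $\rho-1$ *gaps*, the subpaths of $P$ between consecutive runs. Their edges have both ends in $\overline X$. An endpoint of a gap is a face of $G$ whose boundary meets both $X$ and $\overline X$. It is therefore a vertex of $\nabla(X)$, viewed as a subgraph of $G^D$.

By (D1), this subgraph has at least as many edges as vertices. Adding a gap with $\ell$ edges adds at most $\ell-1$ vertices. So the union $D$ of $\nabla(X)$ and the gaps satisfies $|D|-\nu(D)\ge\rho-1$. By (D3), $G-D$ has at least $\rho+1$ components. Exactly $k$ of them lie in $X$. The others are unions of components of $G[\overline X]-P$, so there are fewer than $h$ of them. Hence $\rho<k+h\le2h$. ■

In particular, each single component of a stable set is tame, and so is the union of its heavy components. The next lemma shows that the sets $T_i$ can stand in for the light components, however many there are.

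**Lemma 4.3** *Write $f_\lambda=cost-\lambda\cdot wt$.*

1. *Let $X$ be light and tame. Then $f_{\lambda_j}(X\cap T_j)\le f_{\lambda_j}(X)$ whenever $\lambda_j$ is defined. If the algorithm halts at $T_j$, then $X\subseteq T_j$.*
2. *If $\lambda\ge\lambda_0,\dots,\lambda_{i-1}$, then $f_\lambda(A\cup T_i)\le f_\lambda(A)$ for every $A\subseteq V$.*

**Proof:** (1) Take $Y,Y'$ from Lemma 3.2 for $T_j$ and $X$. Both weigh at most $wt(T_j)+2\eta$, so each is $T_j$ or an extension of $T_j$. If $X\not\subseteq T_j$, one of them is heavier than $T_j$, and the algorithm does not halt.

If $\lambda_j$ is defined, its minimality shows that $f_{\lambda_j}(Y)$ and $f_{\lambda_j}(Y')$ are at least $f_{\lambda_j}(T_j)$. Averaging gives $f_{\lambda_j}(T_j\cup X)\ge f_{\lambda_j}(T_j)$. The claim follows by submodularity.

(2) Let $j<i$ and $Y=(A\cup T_j)\cap T_{j+1}$. Then $Y$ is $T_j$ or an extension of it, so
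$$cost(Y)-cost(T_j)\ge\lambda_j\,wt(Y\setminus T_j).$$
With $T_{j+1}$ in place of $Y$ this is an equality. Subtracting gives $cost(T_{j+1})-cost(Y)\le\lambda_j\,wt(T_{j+1}\setminus Y)$, and hence $f_\lambda(T_{j+1})\le f_\lambda(Y)$. By submodularity,
$$f_\lambda(A\cup T_{j+1})-f_\lambda(A\cup T_j)\le f_\lambda(T_{j+1})-f_\lambda(Y)\le0.$$
Sum over $j<i$. ■

**Theorem 4.4** *The family $\mathcal F$ has property $(*)$.*

**Proof:** The family is closed under complements, and $4\eta\le\epsilon W$. By Lemma 4.1, it suffices to show that for every stable $S$ some member of $\mathcal F$ costs at most $cost(S)$ and has weight within $3\eta$ of $wt(S)$.

Let $B$ be the union of the heavy components of $S$, and let $X_1,\dots,X_p$ be its light components. All these sets are tame by Lemma 4.2. Let $i$ be the largest index with $wt(T_i\cup B)\le wt(S)$. Then
$$wt(S)-2\eta\le wt(T_i\cup B)\le wt(S).$$
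Indeed, if $T_{i+1}$ exists, it adds weight at most $2\eta$. If it does not, $T_i$ contains every $X_l$ by Lemma 4.3(1).

We claim that $cost(T_i\cup B)\le cost(S)$. This is clear if $i=0$. Otherwise let $\lambda=\lambda_j$ be the largest of $\lambda_0,\dots,\lambda_{i-1}$, so that $\lambda\ge\lambda_0\ge0$. Put $A=B\cup\bigcup_l(X_l\cap T_j)$. Then $A\cup T_i=B\cup T_i$. No edge joins two components of $S$, so the two parts of Lemma 4.3 give
$$\begin{aligned}f_\lambda(T_i\cup B)\le f_\lambda(A)&=f_\lambda(B)+\sum_l f_\lambda(X_l\cap T_j)\\&\le f_\lambda(B)+\sum_l f_\lambda(X_l)=f_\lambda(S).\end{aligned}$$
Since $\lambda\ge0$ and $wt(T_i\cup B)\le wt(S)$, the claim follows.

Finally, apply Lemma 3.2 to $T_i$ and $B$. The cheaper of the two resulting sets costs at most $cost(T_i\cup B)$, and its weight is within $\eta$ of $wt(T_i\cup B)$. It was added to $\mathcal F$ in step 2.1. ■

## 5 Finding extensions and completions

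It remains to build the lists. Once a trace is fixed, the regions interact only through the total weight.

**Proof:** (of Lemma 3.2) Regard an edge as the set of its two ends. For $\Pi\subseteq\Gamma$ define
$$g_\Pi(Y)=cost(\nabla(Y)\setminus\Gamma)+\sum_{e\in\Pi}cost(e)\,|e\setminus Y|+\sum_{e\in\Gamma\setminus\Pi}cost(e)\,|e\cap Y|.$$
Comparing edge by edge shows that $g_\Pi(Y)\ge cost(Y)$, with equality if $\Pi=tr(Y)$. Moreover, $g_\Pi(Y)=\sum_R g_R(Y\cap R)$, where $R$ ranges over the regions and each $g_R$ has the form required by Lemma 2.2.

Enumerate all subsets of $\Gamma$ that form at most $2h$ intervals on each fence. There are at most $(|E|+1)^{4h\cdot9h}$ of them. For each, let $\Pi$ be its union with $tr(T)$. Also enumerate which heavy regions to include, always including those in $T$. These regions are single vertices, so there are at most $2^h$ choices.

For each light region $R$, apply Lemma 2.2 to $g_R$ on the sets between $T\cap R$ and $R$. Start from $T$ together with the chosen heavy regions, and carry out the steps of all these chains in order of nondecreasing slope, keeping the order within each chain. Put the at most $n+1$ resulting sets into $\mathcal L(T)$. Consecutive sets differ within one light region, so their weights differ by at most $\eta$.

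The lower hull of a Minkowski sum is obtained by merging the segments of the summands' lower hulls by slope. Our chain therefore traces the lower hull of the points $(wt(Y),g_\Pi(Y))$, over all $Y\supseteq T$ that agree with the choice of heavy regions.

Let $X$ be tame. One of our choices has $\Pi=tr(T)\cup tr(X)=tr(T\cup X)$ and agrees with $T\cup X$ on the heavy regions. The point $(wt(T\cup X),cost(T\cup X))$ lies on or above a segment of the corresponding hull, which may degenerate to a point. Since $cost\le g_\Pi$, the sets at the ends of this segment serve as $Y$ and $Y'$. ■

For a fixed $Z$, the least net-sparsity of a set between $T_i$ and $Z$ is attained by the first step of the chain in Lemma 2.2. This implements step 2.3. There are at most $n+1$ iterations. By Theorem 4.4, the cheapest $(b-\epsilon)$-balanced member of $\mathcal F$ gives:

**Theorem 5.1** *Let a planar graph have nonnegative costs and weights given in binary, and suppose that it has a $b$-balanced cut, where $0<\epsilon<b\le\frac12$. One can find a $(b-\epsilon)$-balanced cut whose cost is at most that of every $b$-balanced cut. The algorithm is deterministic and runs in time $n^{O(1/\epsilon^2)}$ times a polynomial in the input length.*

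A disconnected input is first made connected by edges of cost zero.

## 6 Finding the best simple cycle cuts

Let $H$ be a connected graph with $m$ edges, embedded in the sphere. It has nonnegative integer costs on its edges, and nonnegative integer weights on its vertices and faces, totalling $W$. A simple cycle is *$b$-balanced* if each of its two open sides has weight at most $(1-b)W$. Taking $H=G^D$, with weights on faces only, gives the $b$-balanced simple cycle cuts of $G$.

By subdividing edges we may assume that $H$ is simple. Make the costs generic. Let $b\le\frac13$, and let $C$ be the cheapest $b$-balanced simple cycle, assuming that there is one. Fix a vertex $r$ on $C$ and the shortest path tree $\mathcal T$ rooted at $r$. Write $d(v)$ for the distance from $r$ to $v$.

A *chord* is a nontrivial subpath of a root path of $\mathcal T$ that meets $C$ in exactly its two ends. It is cheaper than both arcs of $C$ between these ends. The next lemma is the counterpart, for simple cycles, of Rao's theorem on connected circuits [7, Theorem 6.1 of the conference version].

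**Lemma 6.1** *One of the two sides of $C$ contains no chord.*

**Proof:** Let the sides be $X$ and $Y$. Suppose that $X$ contains a chord $P$ from $u$ to $v$, and $Y$ contains a chord $P'$ from $u'$ to $v'$, both directed away from $r$. They split the sides into open discs $X_1,X_2$ and $Y_1,Y_2$.

The boundary of $X_i$ is a simple cycle cheaper than $C$, so it is not balanced. Since $wt(X_i)\le wt(X)\le(1-b)W$, its other side weighs more than $(1-b)W$. Thus the closure of $X_i$ weighs less than $bW$. The same holds for each $Y_j$.

Let $C'$ be any simple cycle in $C\cup P\cup P'$ that contains both chords. Each side of $C'$ lies in the union of the closures of one $X_i$ and one $Y_j$. It weighs less than $2bW\le(1-b)W$, so $C'$ is balanced. We obtain a contradiction by finding such a cycle cheaper than $C$.

*Case 1: the ends of the chords do not alternate around $C$.* This includes the case of a shared end. There are edge-disjoint arcs of $C$, one between $u$ and $v$ and one between $u'$ and $v'$. Replacing each by its chord gives a cheaper simple cycle.

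*Case 2: the four ends are distinct and occur in the cyclic order $u,u',v,v'$.* Of the four arcs they determine, remove $u'v$ and $v'u$, and add both chords. The result is a simple cycle. We have
$$cost(P)+cost(P')=\big(d(v)-d(u')\big)+\big(d(v')-d(u)\big),$$
which is at most the cost of the removed arcs. By genericity, the new cycle is strictly cheaper. ■

### 6.1 Ordering the darts

A *dart* is an edge with a direction. Walk closely around $\mathcal T$, keeping it on the right. Record a tree dart when the walk starts along it, and record a non-tree dart when the walk crosses it next to its tail. This gives a cyclic order on all $2m$ darts, which we call the *tour*. For each $u\ne r$, the darts whose tails lie in the subtree of $u$ are consecutive in the tour.

**Lemma 6.2** *Direct $C$ so that a side $X$ without chords is on its left. Then its darts occur in the same cyclic order along $C$ as in the tour.*

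**Proof:** Let $H'$ consist of $C$ and the root paths to its vertices. Such a path begins and ends on $C$, so it cannot enter $X$ without containing a chord there. Hence $X$ is a face of $H'$.

The graph $H'$ is obtained from $H$ by deleting non-tree edges and then leaves. These deletions preserve the order of the remaining darts, so we may use the tour of $H'$ around $\mathcal T\cap H'$.

Cut the sphere along this tree. We get a disc whose boundary is the tour, and the non-tree edges are noncrossing arcs across it. The face $X$ is one of the cells that these arcs form. Its corners therefore occur in the same cyclic order on its own boundary as on that of the disc. The tour records each dart of $C$ immediately after passing the corner of $X$ at its tail. ■

Guess the dart of $C$ that leaves $r$. Number the darts $0,\dots,2m-1$ along the tour, starting from this one, and let $2m$ be a second copy of dart $0$. A *turn* is a pair of darts such that the second starts where the first ends and is not its reverse. An *ascending path* is an increasing sequence of at least two darts in which consecutive darts form turns.

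List the vertices other than $r$ as $v_1,\dots,v_s$, with descendants in $\mathcal T$ before ancestors. Let $\mathcal P_t(i,j)$ be the set of ascending paths from $i$ to $j$ whose intermediate darts have distinct tails, all among $v_1,\dots,v_t$. Every member of $\mathcal P_s(0,2m)$ is a simple cycle. By Lemma 6.2, $C$ is a member.

**Lemma 6.3** *With $\circ$ denoting concatenation at the common dart,*
$$\mathcal P_t(i,j)=\mathcal P_{t-1}(i,j)\ \cup\bigcup_{\substack{i<k<j\\ tail(k)=v_t}}\mathcal P_{t-1}(i,k)\circ\mathcal P_{t-1}(k,j).$$

**Proof:** A path on the left has at most one intermediate dart with tail $v_t$, and can be split there. For the reverse inclusion, suppose that a vertex $u\in\{v_1,\dots,v_{t-1}\}$ is the tail of an intermediate dart in both halves of a concatenation. The darts with tails in the subtree of $u$ form an interval of $1,\dots,2m-1$. This interval has members on both sides of $k$, so it contains $k$. Then $v_t$ is a proper descendant of $u$, contrary to the order of the list. ■

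The recurrence thus enforces simplicity without recording which vertices have been used.

### 6.2 Keeping track of weight

Mark one corner at each vertex $v$, and add $wt(v)$ to the weight of the face containing that corner. Let $\tau$ be a *transfer function* [12, 7] for these face weights. This is an antisymmetric integer function on darts, computable in polynomial time, with $|\tau|\le W$. Its sum along a directed simple cycle is the weight of the faces on the left, less $W$ if a designated outer face is among them.

Give a turn $(i,j)$ at $v$ the label
$$\big(\tau(j)-\chi\cdot wt(v)\bmod W,\ \ wt(v)\big),$$
where $\chi=1$ if the marked corner of $v$ is on the left of the turn, and $\chi=0$ otherwise. The label of a path is the sum of the labels of its turns. Its cost is that of all its darts but the first. Both add under concatenation.

Suppose that a simple cycle has label $(x,y)$, with $0\le x<W$. Then $y$ is the weight on the cycle, and $x$ is the weight strictly to its left, modulo $W$. The cycle is balanced exactly when both $x$ and $W-x-y$ are at most $(1-b)W$. If the left side has weight $W$, then $x=y=0$, and this test correctly rejects the cycle.

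Evaluate the recurrence of Lemma 6.3, keeping for each label with $y\le W$ a path of least original cost. For each of the $2m$ starting darts there are $O(m^3)$ triples $(i,k,j)$ in all. Return the cheapest balanced cycle found. We have proved:

**Theorem 6.4** *Let $b\le\frac13$. In a connected plane graph with $m$ edges and integer weights totalling $W$ on its vertices and faces, one can find a minimum cost $b$-balanced simple cycle, or determine that none exists, with $O(m^4W^4)$ arithmetic operations. If only faces have weight, $O(m^4W^2)$ operations suffice. In particular, a minimum cost $b$-balanced simple cycle cut of a planar graph can be found with $O(n^4W^2)$ operations.*

## 7 Binary weights and cost scaling

When only faces have weight, the dependence on $W$ can be traded for a dependence on the costs.

**Theorem 7.1** *Let $b\le\frac13$, and let the vertex weights of a planar graph be given in binary. If the costs are given in unary, a minimum cost $b$-balanced simple cycle cut, if one exists, can be found in polynomial time. If they are given in binary, a $b$-balanced simple cycle cut within a factor $1+\delta$ of the cheapest can be found in time polynomial in the input length and $1/\delta$.*

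**Proof:** Use the integer sums of $\tau$ as labels, without reducing modulo $W$. A cycle is balanced exactly when its label lies in $[bW,(1-b)W]$ or in the negative of this interval. Both intervals have length at least $W/3$.

Say that $R\subseteq L$ *represents* a set $L$ of integers if every closed interval of length at least $W/3$ that meets $L$ also meets $R$. This relation is transitive and is preserved by unions and sumsets. Divide the line into blocks of length $W/3$. The least and greatest elements of $L$ in each block together represent $L$. Labels have absolute value at most $2mW$, so there are $O(m)$ such elements.

Now evaluate Lemma 6.3 separately for each value of the original cost, keeping only these representatives and a path for each. Generic costs are used only to define $\mathcal T$. This proves the first claim.

For the second, guess the largest original cost $\kappa$ of an edge of $C$, and forbid costlier darts in the recurrence. If $\kappa=0$, no rounding is needed. Otherwise index the tables by sums of the rounded costs $\lfloor m\cdot cost(e)/(\delta\kappa)\rfloor$. Rounding loses at most $\delta\kappa\le\delta\,cost(C)$ on any simple cycle. ■

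## 8 Balance above one third

**Theorem 8.1** *For every fixed rational $b\in(\frac13,\frac12]$, it is NP-complete to decide whether a planar graph with unit vertex weights has a $b$-balanced simple cycle cut.*

**Proof:** Membership in NP is clear. We reduce from the problem of deciding whether a connected plane graph $Q$ has a vertex cover of size at most $K$, where $K\le|V(Q)|$ [6].

*Sites and links.* Draw a simple closed curve $\gamma$ closely around a spanning tree of $Q$, touching each vertex once and crossing each non-tree edge twice. Call the vertices and crossing points *sites*, and number them $1,\dots,N$ along $\gamma$. They divide the edges into *links*. The tree edges and the end parts of the other edges are *inner* links, and the middle parts are *outer* links.

A 0/1 labelling of the sites is *good* if every inner link has an end labelled 1 and every outer link has an end labelled 0. The vertices labelled 1 then form a cover. For a tree edge this is immediate. An uncovered non-tree edge would force both its crossings to be labelled 1, violating its outer link. Conversely, every cover extends to a good labelling: on each non-tree edge, give 0 to the crossing next to an end in the cover, and 1 to the other crossing.

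*The graph.* Place *junctions* $z_0,\dots,z_N$ on $\gamma$, with site $i$ between $z_{i-1}$ and $z_i$. Erase the part of $\gamma$ between $z_N$ and $z_0$. Put a *guard* vertex in each face formed by the remaining curve and the links. Let $r$ be the guard of the face containing the erased part.

Replace site $i$ by a vertex $p_i$ just inside $\gamma$ and a vertex $q_i$ just outside, both adjacent to $z_{i-1}$ and $z_i$. Join $p_i$ to the guards of the faces that touch site $i$ from the inside, and $q_i$ to the guards of those that touch it from the outside. Erase the links. The resulting graph $G$ is planar.

*The weights.* Give weight 2 to $q_i$ if site $i$ is a vertex of $Q$. Give weight 1 to the other $q_i$, to every $p_i$, and to $z_1,\dots,z_{N-1}$. Put $\beta=2N-1+K$, and give weight $\beta+1$ to each guard other than $r$. Let $L$ be the total weight assigned so far, so that $L\ge\beta$.

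Let $W$ be the least multiple of the denominator of $b$ with $(3b-1)W\ge2(L+1)$. Divide the weight $(1-b)W-\beta$ as evenly as possible between $z_0$ and $z_N$, and set $wt(r)=bW+\beta-L$. All weights are positive integers of polynomial size, and they sum to $W$. For $z\in\{z_0,z_N\}$,
$$wt(r)+wt(z)\ \ge\ \frac{(1+b)W+\beta-1}{2}-L\ >\ (1-b)W.\tag{1}$$

*From a cover to a cut.* Enlarge the cover to size exactly $K$ and extend it to a good labelling. Let $S$ consist of the junctions, the $q_i$ at sites labelled 1, and the $p_i$ at sites labelled 0. Then $S$ is connected and weighs exactly $(1-b)W$.

Since the labelling is good, the guards on the two sides of any link have a common neighbour outside $S$. The remaining part of $\gamma$ is an arc, so one can pass between any two faces by crossing only links. Hence all guards lie in one component of $\overline S$. Every other vertex of $\overline S$ is adjacent to a guard, so $\overline S$ is connected.

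*From a cut to a cover.* Take a $b$-balanced simple cycle cut, and let $S$ be the side not containing $r$. By (1), $S$ contains $z_0$ and $z_N$. The rest of $S$ therefore weighs at most $\beta$, so $S$ contains no guard. Being connected, $S$ contains all junctions and at least one of $p_i,q_i$ for each $i$. Label site $i$ with 1 exactly when $q_i\in S$. The weight bound shows that at most $K$ vertices of $Q$ are labelled 1.

Suppose that an inner link joins sites $i<j$, both labelled 0. Then $p_i,p_j\in S$. The link and the part of $\gamma$ from $i$ to $j$ bound a disc inside $\gamma$, which contains a guard but not $r$. Consider the guards in this disc together with the vertices $p_l$ for $i<l<j$. All their other neighbours are junctions, $p_i$ or $p_j$, and these lie in $S$. So $\overline S$ is disconnected, a contradiction. The same argument excludes an outer link with both ends labelled 1. The labelling is therefore good, and it gives a cover of size at most $K$.

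*Unit weights.* Attach $wt(v)-1$ leaves to each vertex $v$, and give all vertices weight 1. A leaf separated from its neighbour would have to be an entire side, which is impossible because $bW>1$. The balanced simple cycle cuts of the two graphs therefore correspond. ■

## References

[1] I. Bezáková and Z. Langley. Minimum planar multi-sink cuts with connectivity priors. In *Proceedings, MFCS*, 2014.

[2] V. Cohen-Addad, P.N. Klein and D. Marx. On the computational tractability of a geographic clustering problem arising in redistricting. arXiv:2009.00188, 2020.

[3] M.E. Dyer and A.M. Frieze. On the complexity of partitioning graphs into connected subgraphs. *Discrete Applied Mathematics*, 10, 1985.

[4] K. Fox, P.N. Klein and S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. In *Proceedings, 47th STOC*, 2015.

[5] G. Gallo, M.D. Grigoriadis and R.E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18, 1989.

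[6] M.R. Garey, D.S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[7] N. Garg, H. Saran and V.V. Vazirani. Finding separator cuts in planar graphs within twice the optimal. In *Proceedings, 35th FOCS*, 1994. Also *SIAM Journal on Computing*, 29:159–179, 1999.

[8] P. Kolman and O. Pangrác. On the complexity of paths avoiding forbidden pairs. *Discrete Applied Mathematics*, 157, 2009.

[9] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.

[10] R.J. Lipton and R.E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189, 1979.

[11] G.L. Miller. Finding small simple cycle separators for 2-connected planar graphs. *Journal of Computer and System Sciences*, 32, 1986.

[12] J.K. Park and C.A. Phillips. Finding minimum-quotient cuts in planar graphs. In *Proceedings, 25th STOC*, pages 766–775, 1993.

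[13] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proceedings, 40th STOC*, 2008.

[14] S.B. Rao. Finding near optimal separators in planar graphs. In *Proceedings, 28th FOCS*, pages 225–237, 1987.

[15] S.B. Rao. Faster algorithms for finding small edge cuts in planar graphs. In *Proceedings, 24th STOC*, pages 229–240, 1992.

[16] C. Wallisch, A. Benigni, C. Hartmann and L. Kellerhals. Approximability of electrical distribution network reconfiguration for general graphs. arXiv:2607.07600, 2026.
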